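# A Short Convergence Proof for AdaFM in Stochastic Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaFM is a variance-reduced minimax algorithm whose learning rates require no problem-dependent constants. Its convergence analysis, for non-convex-strongly-concave (NC-SC) and non-convex-Polyak-Łojasiewicz (NC-PL) objectives, takes ten lemmas and two four-case arguments. We give one short proof for both settings. It sums an ascent inequality for the objective and a descent inequality for the primal function, and then solves a single scalar inequality. The algorithm and its parameter range are unchanged. We recover the original dependence on the number of iterations, with a smaller power of the condition number in the leading term. We also state the conventions that the original proof uses tacitly, and show that the theorems fail without them.

## 1 Introduction

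We consider the stochastic minimax problem

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathcal Y} f(x,y),\qquad f(x,y)=\mathbb E_{\xi\sim\mathcal D}[f(x,y;\xi)],\tag{1}$$

over a closed convex set $\mathcal Y\subseteq\mathbb R^{d_2}$, with no convexity in $x$. Its primal function is $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$.

The AdaFM paper (Anonymous), which we call *the source*, proposes an adaptive method for this problem with sample complexity arbitrarily close to $O(\epsilon^{-3})$. Two things make its proof long. First, it follows the moving inner maximizer through a contraction argument, once for strong concavity and again for the PL condition. Second, it compares each partial gradient with its estimation error, which produces four cases per theorem. We therefore ask:

*Can AdaFM be analyzed without following the inner maximizer from one iteration to the next?*

It can, because the assumptions make $f$ itself bounded. Dual steps raise $f$ at the scale of the dual learning rate, while primal steps lower it at an eventually smaller scale. Telescoping $f$ therefore controls the dual error, and telescoping $\Phi$ controls the rest. Our contributions are the following.

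- We give a self-contained proof of the NC-SC theorem. It needs no contraction recursion, no splitting of time into phases, and no comparison of gradients with errors. It does not use Lipschitz continuity of the maximizer or differentiability of $\Phi$.
- We obtain the NC-PL theorem by changing the justification of one inequality.
- As the algorithm's parameter $\delta$ tends to zero, the leading factor in our rate tends to $\kappa^{9/4}$, where $\kappa$ is the condition number. The source states $\kappa^{4.5}$ and $\kappa^5$.

## 2 Related Work

**Stochastic Minimax Optimization.** Descent ascent is commonly analyzed as inexact descent on $\Phi$ (Nouiehed et al., 2019; Lin et al., 2020), and our Lemma 5 is this standard step. The inexactness is usually controlled by a recursion for the distance to the maximizer (Lin et al., 2020) or for the gap $\Phi-f$ (Yang et al., 2022b). Our Lemma 4 replaces that recursion. Its treatment of the projection is an error-bound argument in the style of Luo & Tseng (1993).

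**VR Techniques.** The variance-reduced (VR) estimator is STORM (Cutkosky & Orabona, 2019). Our Lemma 3, and summation by parts against bounded function values, follow the analysis of simplified STORM+ (Levy et al., 2021). That paper closes its noiseless analysis with one scalar inequality and its stochastic analysis with two cases. Bounding cumulative estimators and errors in place of gradients also appears in META-STORM (Liu et al., 2022).

**Parameter-Free Algorithms.** Yang et al. (2022a) showed that adaptive descent ascent needs a separation of time scales. TiAda (Li et al., 2023) obtains it from unequal exponents and a maximum of accumulators, and our bound on the ratio of learning rates is a variant of theirs. Apart from the source, the closest work is Li & Huang (2026). They prove $\widetilde O(\epsilon^{-3})$ complexity under weaker assumptions for a different, unconstrained algorithm with capped learning rates, using a dual-gap recursion and a Lyapunov function. Zhai et al. (2026) treat orthogonalized updates. Neither result covers AdaFM, for which the source's proof is the only one we know.

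## 3 The AdaFM Algorithm

Fix $\gamma,\lambda>0$ and $0<\delta<1/3$. Put $a=1/3+\delta$ and $b=1/3-\delta$, which are the source's $\delta_x$ and $\delta_y$. Write $z_t=(x_t,y_t)$, with $y_1\in\mathcal Y$. At step $t$, the samples $\xi_t^x,\xi_t^y\sim\mathcal D$ are drawn independently of the past.

The estimators start at $v_1=\nabla_xf(z_1;\xi_1^x)$ and $w_1=\nabla_yf(z_1;\xi_1^y)$. With $\beta_{t+1}=t^{-2/3}$, they evolve by

$$\begin{aligned}
v_{t+1}&=\nabla_xf(z_{t+1};\xi^x_{t+1})+(1-\beta_{t+1})\big(v_t-\nabla_xf(z_t;\xi^x_{t+1})\big),\\
w_{t+1}&=\nabla_yf(z_{t+1};\xi^y_{t+1})+(1-\beta_{t+1})\big(w_t-\nabla_yf(z_t;\xi^y_{t+1})\big).
\end{aligned}\tag{2}$$

Let $\alpha_t^x=\sum_{i\le t}i^{2/3}\|v_i\|^2$ and $\alpha_t^y=\sum_{i\le t}i^{2/3}\|w_i\|^2$. The learning rates and updates are

$$\eta_t^x=\frac{\gamma}{\max\{\alpha_t^x,\alpha_t^y\}^{a}},\quad \eta_t^y=\frac{\lambda}{(\alpha_t^y)^{b}},\qquad x_{t+1}=x_t-\eta_t^xv_t,\quad y_{t+1}=\mathcal P_{\mathcal Y}(y_t+\eta_t^yw_t).\tag{3}$$

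If a denominator vanishes, so does the corresponding estimator, and that variable stays put. We then read any quotient by that learning rate, and any product containing that estimator, as zero.

## 4 Theoretical Analysis

We bound

$$\Gamma_T=\mathbb E\sum_{t=1}^T\big(\|\nabla_xf(z_t)\|^2+\|\nabla_yf(z_t)\|^2\big).$$

The source's bounds involve the exponents

$$p=\frac{1-2b}{3b}=\frac13+\frac{3\delta}{1-3\delta},\qquad q=\frac{2a}{3(1-a)}=\frac13+\frac{3\delta}{2-3\delta}<p.$$

**Assumption 1 (Smoothness).** The sample gradients $\nabla f(\cdot\,;\xi)$ are unbiased and $L$-Lipschitz on $\mathbb R^{d_1}\times\mathcal Y$.

**Assumption 2 (Bounded Gradient).** On the same set, $\|\nabla_xf(\cdot\,;\xi)\|\le G$ and $\|\nabla_yf(\cdot\,;\xi)\|\le G$.

**Assumption 3 (Bounded Primal Function Value).** $|\Phi(x)|\le\Phi_*$ for all $x$.

As usual, the modulus $\mu$ below satisfies $0<\mu\le L$, and $\kappa=L/\mu$.

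### 4.1 Analysis of the NC-SC Setting

**Assumption 4 (Strongly Concave in $y$).** Each $f(x,\cdot)$ is $\mu$-strongly concave on $\mathcal Y$, and its gradient vanishes at its maximizer.

**Remark 1.** The source lists neither the lower bound on $\Phi$ nor the vanishing of the gradient. It uses them in the proofs of its Lemmas 5 and 9, respectively, and its theorem fails without either one (Example 1). TiAda ensures the second by assuming an interior maximizer.

**Theorem 1 (Convergence, NC-SC).** *Under Assumptions 1–4, there is a constant $C$, depending only on $L,G,\Phi_*,\gamma,\lambda$, such that for all $\delta\in(0,1/3)$ and $T\ge1$,*

$$\Gamma_T\le C\kappa^{\frac{3}{2b}}\,T^{p}+(C\kappa^2)^{1/\delta}.\tag{4}$$

*Consequently, as $T\to\infty$,*

$$\frac1T\,\mathbb E\sum_{t=1}^T\big(\|\nabla_xf(z_t)\|+\|\nabla_yf(z_t)\|\big)=O\Big(\kappa^{\frac3{4b}}\,T^{-\frac13+\frac{3\delta}{2-6\delta}}\Big).\tag{5}$$

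The proof is in Appendices A and B.

**Remark 2.** The source's Theorem 1, read in expectation as in its proof, states
$$\Gamma_T=O\big(\kappa^{2+\frac{5+5b}{3b}}T^p+\kappa^{\frac3{1-a}}T^q\big).$$
This follows from (4), since $\frac3{2b}<\frac5{3b}$ and the last term of (4) does not depend on $T$. The source also discards terms of lower order in $T$. A bound valid for every $T$ needs an additive term of this kind (Example 4).

**Remark 3.** The source prints its averaged rate as $O(\kappa^{4.5}/T^{1/3+\delta})$. Taken literally, that exponent is false (Example 3). Its Remark 2 gives the intended claim, a complexity arbitrarily close to $O(\epsilon^{-3})$, and (5) proves this claim. Indeed, for $\delta<2/15$ the power of $\kappa$ in (5) is below $4.5$, and a uniformly chosen iterate is $\epsilon$-stationary in expectation after $O(\epsilon^{-3-27\delta/(2-15\delta)})$ samples.

### 4.2 Analysis of the NC-PL Setting

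**Assumption 5 (PL Condition in $y$).** The function $f$ is $L$-smooth on the whole space, each $f(x,\cdot)$ attains its maximum $\Phi(x)$ over $\mathbb R^{d_2}$, and
$$\|\nabla_yf(x,y)\|^2\ge2\mu\big(\Phi(x)-f(x,y)\big)\quad\text{for all }x,y.$$
The projection in (3) is inactive.

**Theorem 2 (Convergence, NC-PL).** *Under Assumptions 1–3 and 5, the bounds (4) and (5) hold.*

**Remark 4.** This implies the source's bound $O(\kappa^{20/(3(1-a))}T^q+\kappa^{10/(3b)}T^p)$. The source also treats the inner problem as unconstrained: the proof of its Lemma 10 sets $y_{t+1}-y_t=\eta_t^yw_t$ and applies unconstrained PL theory. With active projections, the PL inequality alone is insufficient (Example 2).

## 5 Test Functions

These examples justify the remarks above and play no part in the proofs. All use exact gradients, so $(v_t,w_t)=\nabla f(z_t)$.

**Example 1 (The tacit hypotheses).** Take $f=-\sqrt{1+x^2}-y^2/2$, $\mathcal Y=[-1,1]$ and $x_1=1$. Then $\Phi$ is bounded above, but $x_t$ increases and $|\nabla_xf(z_t)|\ge1/\sqrt2$ forever. For $f=-y^2/2$ on $\mathcal Y=[1,2]$, we have $|\nabla_yf|\ge1$ everywhere.

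**Example 2 (PL with projection).** The function $f=-\frac12(y^{(2)}-\sin y^{(1)})^2$ is $1$-PL on $\mathcal Y=[-\pi/2,\pi]\times[-2,-1]$. Its gradient at the corner $(\pi,-1)$ is $(1,1)$, so an iterate started there never moves.

**Example 3 (The sign of $\delta$).** Let $\delta\le1/6$, $f=\phi(x)-y^2/2$, $\mathcal Y=[-1,1]$ and $x_1=1$. Choose $\phi$ with $\phi,\phi',\phi''$ bounded and $\phi'(x)=-x^{-1-3\delta}$ for $x\ge1$. Then $|v_t|$ decreases, so $\alpha_t^x\ge\frac35t^{5/3}v_t^2$. An averaged rate $O(T^{-1/3})$ would force $|v_t|=O(t^{-1/3})$, and hence
$$x_{t+1}-x_t=O(|v_t|^{1-2a}t^{-5a/3})=O(t^{-2/3-\delta}).$$
Then $x_t=O(t^{1/3-\delta})$ and $|v_t|=\Omega(t^{-1/3+3\delta^2})$, a contradiction.

**Example 4 (The additive term).** Descent ascent can cycle when its time scales are too close; see Ha (2026) for fixed ratios. To obtain a similar effect here, identify $\mathbb R^2$ with $\mathbb C$ and take
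$$f=-\tfrac12|\sqrt\mu\,y-e^{ix}|^2,\qquad \mathcal Y=\{|y|\le\mu^{-1/2}\},\qquad\mu\le1.$$
Assumptions 1–4 hold with $L=G=2$ and $\Phi=0$. Put $W_t=\sqrt\mu\,y_te^{-ix_t}=P_t+iQ_t$, so that $|W_t|\le1$, and start at $W_1=i$. Let $\gamma=\lambda$ be a small absolute constant. Fix $\delta\le1/100$, set $T=\lfloor\mu^{-1/(5\delta)}\rfloor$, and let $\mu\to0$.

Here $v_t=Q_t$ and $\|w_t\|^2=\mu|1-W_t|^2\ge\mu v_t^2$. Thus $1\le\max\{\alpha_t^x,\alpha_t^y\}\le\alpha_t^y/\mu\le4T^{5/3}$ for $t\le T$. It follows that $\eta_t^x\le\gamma$, and that $s_t=\mu\eta_t^y$ satisfies $s_t/\eta_t^x\le\mu^{1-b}(4T^{5/3})^{2\delta}\le4\mu^\delta$.

The update is $W_{t+1}=((1-s_t)W_t+s_t)e^{i\eta_t^xQ_t}$. Taking imaginary parts shows that $Q_t$ stays positive and
$$\log(Q_{t+1}/Q_t)=\eta_t^xP_t+O\big(s_t+(\eta_t^x)^2\big)\ge\eta_t^x(P_t-\tfrac12).$$
Since $Q_{T+1}\le Q_1$, summing gives $\sum\eta_t^x(1-P_t)\ge\frac12\sum\eta_t^x$. By Cauchy–Schwarz,
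$$\Gamma_T\ge\frac\mu\gamma\sum\eta_t^x(1-P_t)^2\ge\frac{\mu}{4\gamma}\sum\eta_t^x\ge\frac\mu{16}T^{1-5a/3}\ge\frac\mu{16}T^{p+1/20}.$$
Hence $\Gamma_T/T^p=\Omega(\kappa^{1/(100\delta)-1})$. For small $\delta$, this exceeds any prescribed power of $\kappa$.

## 6 Conclusion

Both convergence theorems for AdaFM follow from the standard STORM error bound and two telescoping sums, one for $f$ and one for $\Phi$. Both sums rely on bounded function values. We leave open whether an equally short argument works when only the variance is bounded and $\Phi$ is bounded only from below.

## References

Anonymous. AdaFM: Adaptive variance-reduced algorithm for stochastic minimax optimization. Manuscript under double-blind review.

P. Auer, N. Cesa-Bianchi, and C. Gentile. Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences*, 64, 2002.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

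J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016. arXiv:1608.04636.

K. Y. Levy, A. Kavis, and V. Cevher. STORM+: Fully adaptive SGD with recursive momentum for nonconvex optimization. *NeurIPS*, 2021.

X. Li, J. Yang, and N. He. TiAda: A time-scale adaptive algorithm for nonconvex minimax optimization. *ICLR*, 2023.

Y. Li and N. Huang. Adaptive variance-reduced stochastic gradient descent ascent algorithm for nonconvex-PL minimax optimization. arXiv:2612.34249, 2026.

T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. L. Nguyen. META-STORM: Generalized fully-adaptive variance reduced SGD for unbounded functions. arXiv:2209.14853, 2022.

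Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: A general approach. *Annals of Operations Research*, 46, 1993.

M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, and M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*, 2019.

J. Yang, X. Li, and N. He. Nest your adaptive algorithm for parameter-agnostic nonconvex minimax optimization. *NeurIPS*, 2022a.

J. Yang, A. Orvieto, A. Lucchi, and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*, 2022b.

Z. Zhai, X. Wang, W. Yan, L. Ding, and Y.-J. A. Zhang. Orthogonal updates for the win: Towards accelerated adaptive minimax optimization. arXiv:2611.11387, 2026.

## A Useful Lemmas

Unmarked sums run over $t=1,\dots,T$. Both facts below are standard; for $\theta=1/2$, the first appears in Auer et al. (2002).

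**Lemma 1.** *Let $c_1,\dots,c_T\ge0$.*

*(i) If $0<\theta<1$, then $\sum c_t(c_1+\dots+c_t)^{-\theta}\le(\sum c_t)^{1-\theta}/(1-\theta)$, where terms with $c_t=0$ count as zero.*

*(ii) If $c_t$ is nondecreasing and $H_1,\dots,H_{T+1}$ lie in an interval of length $B$, then $\sum c_t(H_t-H_{t+1})\le Bc_T$.*

*Proof.* (i) Each term is at most the integral of $s^{-\theta}$ between consecutive partial sums. (ii) Shift the interval to $[0,B]$ and set $c_0=0$. The sum equals $\sum(c_t-c_{t-1})H_t-c_TH_{T+1}\le Bc_T$. ∎

## B Analysis of Theorem 1

If $\delta\ge2/15$, then $p\ge1$ and (4) follows from $\Gamma_T\le2G^2T$. So assume $\delta<2/15$. The symbol $\lesssim$ hides factors depending only on $L,G,\Phi_*,\gamma,\lambda$.

Put $g_t=(v_t,w_t)$, $e_t=(e_t^x,e_t^y)=g_t-\nabla f(z_t)$ and $r_t=\eta_t^x/\eta_t^y$. Define
$$S=\sum\|g_t\|^2,\qquad \mathcal E=\sum\|e_t\|^2,\qquad A=T^{2/3}S\ge\max\{\alpha_T^x,\alpha_T^y\}.$$
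All remainder terms will be collected in
$$R=\sum\Big[(\eta_t^x+r_t+r_t^2+r_t\eta_t^x)\|v_t\|^2+\eta_t^y\|w_t\|^2\Big].$$

Let $y_t^*$ maximize $f(x_t,\cdot)$, and put $\rho_t=\|y_t-y_t^*\|$. Assumption 4 gives

$$\nabla_yf(x_t,y_t^*)=0,\qquad 0\le\Phi(x)-f(x,y)\le\frac{\|\nabla_yf(x,y)\|^2}{2\mu}.\tag{6}$$

The last inequality comes from maximizing $f(x,y')-f(x,y)\le\langle\nabla_yf(x,y),y'-y\rangle-\frac\mu2\|y'-y\|^2$ over $y'$.

### B.1 Intermediate Lemmas of Theorem 1

Lemmas 2, 4 and 5 hold on every sample path.

**Lemma 2 (Learning rates).**
$$R\lesssim1+S^{1-\delta},\qquad \frac1{\eta_T^x}+\frac1{\eta_T^y}+\sum t^{2/3}\|z_{t+1}-z_t\|^2\lesssim1+A^{1-2b}.$$

*Proof.* By (3), $\eta_t^x\le\gamma(\alpha_t^x)^{-a}$ and $r_t\le(\gamma/\lambda)(\alpha_t^x)^{-2\delta}$. Also $\alpha_t^x\ge\sum_{i\le t}\|v_i\|^2$ and $\alpha_t^y\ge\sum_{i\le t}\|w_i\|^2$. Lemma 1(i) therefore bounds the five parts of $R$ by constant multiples of $S^{1-\theta}$, with $\theta=a,\,2\delta,\,4\delta,\,a+2\delta,\,b$. These all lie in $[\delta,3/4]$, which proves the first claim.

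Projection is nonexpansive, so $\|z_{t+1}-z_t\|^2\le(\eta_t^x)^2\|v_t\|^2+(\eta_t^y)^2\|w_t\|^2$. Apply Lemma 1(i) to $t^{2/3}\|v_t\|^2$ with $\theta=2a<14/15$, and to $t^{2/3}\|w_t\|^2$ with $\theta=2b$. The left side of the second claim is then $\lesssim A^a+A^b+A^{1-2a}+A^{1-2b}$. The largest of these positive exponents is $1-2b=1/3+2\delta$. ∎

**Lemma 3 (Estimation error).** $\mathbb E[\mathcal E]\lesssim T^{1/3}+\mathbb E[A^{1-2b}]$.

*Proof.* Write $\beta=t^{-2/3}$ and $X=\nabla_xf(z_{t+1};\xi_{t+1}^x)-(1-\beta)\nabla_xf(z_t;\xi_{t+1}^x)$. Let $\mathbb E_t$ condition on the samples up to step $t$. By (2) and Assumptions 1–2,
$$e_{t+1}^x=(1-\beta)e_t^x+X-\mathbb E_tX,\qquad\|X\|\le\beta G+L\|z_{t+1}-z_t\|.$$
The same holds for the $y$ block. The cross terms have mean zero, so $m_t=\mathbb E\|e_t\|^2$ satisfies
$$m_{t+1}\le(1-\beta)m_t+4\beta^2G^2+4L^2\,\mathbb E\|z_{t+1}-z_t\|^2.$$
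Multiply by $t^{2/3}$, sum, and move all the $m_t$ to the left. For $2\le t\le T$, the coefficient of $m_t$ is $1+(t-1)^{2/3}-t^{2/3}\ge1/3$. The other coefficients are nonnegative. Hence
$$\frac13\sum_{t=2}^Tm_t\le12G^2T^{1/3}+4L^2\,\mathbb E\sum t^{2/3}\|z_{t+1}-z_t\|^2.$$
Now use $m_1\le2G^2$ and Lemma 2. ∎

**Lemma 4 (Ascent on $f$).** $\mu^2\sum\rho_t^2\lesssim\mathcal E+R+\kappa/\eta_T^y$.

*Proof.* Let $u_t=(y_{t+1}-y_t)/\eta_t^y$. The projection satisfies $\langle w_t-u_t,y-y_{t+1}\rangle\le0$ for all $y\in\mathcal Y$. Taking $y=y_t$ and $y=y_t^*$ gives

$$\langle w_t-u_t,u_t\rangle\ge0,\qquad\langle w_t-u_t,y_t^*-y_t\rangle\le\eta_t^y\langle w_t-u_t,u_t\rangle\le\eta_t^y\|w_t\|^2.\tag{7}$$

Since $\nabla_yf(z_t)=(u_t-e_t^y)+(w_t-u_t)$, strong concavity and (7) yield
$$\mu\rho_t^2\le\langle\nabla_yf(z_t),y_t^*-y_t\rangle\le\|u_t-e_t^y\|\rho_t+\eta_t^y\|w_t\|^2.$$
Multiply by $2\mu$ and use $2\mu\rho_t\|u_t-e_t^y\|\le\mu^2\rho_t^2+\|u_t-e_t^y\|^2$ to get

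$$\mu^2\rho_t^2\le\|u_t-e_t^y\|^2+2\mu\eta_t^y\|w_t\|^2.\tag{8}$$

Expanding the square and using the first part of (7),

$$\|u_t-e_t^y\|^2\le2\langle u_t-e_t^y,u_t\rangle+\|e_t^y\|^2\le2\langle\nabla_yf(z_t),u_t\rangle+\|e_t^y\|^2.\tag{9}$$

Smoothness gives $f(z_{t+1})\ge f(z_t)+\langle\nabla f(z_t),z_{t+1}-z_t\rangle-\frac L2\|z_{t+1}-z_t\|^2$. Dividing by $\eta_t^y$,

$$\langle\nabla_yf(z_t),u_t\rangle\le\frac{f(z_{t+1})-f(z_t)}{\eta_t^y}+r_t\langle v_t-e_t^x,v_t\rangle+\frac L2\big(r_t\eta_t^x\|v_t\|^2+\eta_t^y\|w_t\|^2\big).$$

By (6) and Assumptions 2–3, every $f(z_t)$ lies in $[-\Phi_*-G^2/(2\mu),\,\Phi_*]$. So the first terms on the right sum to $\lesssim\kappa/\eta_T^y$, by Lemma 1(ii) with $H_t=-f(z_t)$. The second term is at most $(r_t+r_t^2)\|v_t\|^2+\|e_t^x\|^2$, so the second and third terms sum to $\lesssim\mathcal E+R$. Substituting into the sums of (9) and (8) proves the lemma. ∎

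**Lemma 5 (Descent on $\Phi$).** $S\lesssim\mathcal E+\sum\rho_t^2+\kappa R+1/\eta_T^x$.

*Proof.* By (6), we can write $\nabla f(x_t,y_t^*)=(h_t,0)$. This vector is within $\|e_t\|+L\rho_t$ of $g_t$, so
$$\|g_t\|^2\le2\langle h_t,v_t\rangle+\|g_t-(h_t,0)\|^2\le2\langle h_t,v_t\rangle+2\|e_t\|^2+2L^2\rho_t^2.$$
Also $\|\nabla_yf(x_{t+1},y_t^*)\|\le L\|x_{t+1}-x_t\|$. Applying (6) at $(x_{t+1},y_t^*)$, and then smoothness in $x$, gives
$$\Phi(x_{t+1})\le f(x_{t+1},y_t^*)+\frac{\kappa L}2\|x_{t+1}-x_t\|^2\le\Phi(x_t)-\eta_t^x\langle h_t,v_t\rangle+\kappa L(\eta_t^x)^2\|v_t\|^2.$$
Divide by $\eta_t^x$ and sum. Lemma 1(ii) gives $\sum\langle h_t,v_t\rangle\le2\Phi_*/\eta_T^x+\kappa LR$. Insert this into the sum of the first display. ∎

### B.2 Proof of Theorem 1

Lemmas 5, 4 and 2 give, on every sample path,
$$S+\mathcal E\lesssim\kappa^2\mathcal E+\kappa^3(1+A^{1-2b})+\kappa^2S^{1-\delta}.$$
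Let $N=\mathbb E[S+\mathcal E]$. It is finite because (2) gives $\|v_t\|,\|w_t\|\le2Gt$. Take expectations, and apply Lemma 3 and Jensen's inequality. For some $1\le K\lesssim1$,
$$N\le K\max\Big\{\kappa^3T^{1/3},\ \ \kappa^3(T^{2/3}N)^{1-2b},\ \ \kappa^2N^{1-\delta}\Big\}.$$
Solving for $N$ in whichever term is largest,
$$N\le\max\Big\{K\kappa^3T^{1/3},\ \ (K\kappa^3)^{\frac1{2b}}T^{\frac{1-2b}{3b}},\ \ (K\kappa^2)^{1/\delta}\Big\}.$$
Since $1<\frac1{2b}<\frac52$ and $p>\frac13$, the first two entries are $\lesssim\kappa^{3/(2b)}T^p$. Finally, $\nabla f(z_t)=g_t-e_t$ gives $\Gamma_T\le2N$, which proves (4). By Cauchy–Schwarz, the left side of (5) is at most $\sqrt{2\Gamma_T/T}$, so (5) follows. ∎

## C Analysis of Theorem 2

We use one published fact (Karimi et al., 2016, Theorem 2 and Appendix A). Suppose a function $F$ on $\mathbb R^d$ has a Lipschitz gradient, attains its maximum $F^*$, and satisfies $\|\nabla F\|^2\ge2\mu(F^*-F)$. Then
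$$\mu\operatorname{dist}(y,\arg\max F)\le\|\nabla F(y)\|\quad\text{for all }y.$$

*Proof of Theorem 2.* Let $y_t^*$ be a maximizer of $f(x_t,\cdot)$ nearest to $y_t$. Appendix B used Assumption 4 only to obtain (6) and (8). Assumption 5 gives (6) directly. Since the projection is inactive, $u_t=w_t$, and the fact above gives
$$\mu\rho_t\le\|\nabla_yf(z_t)\|=\|u_t-e_t^y\|.$$
This implies (8), and the rest of Appendix B applies unchanged. ∎
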